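# USMS: Universal tensor recovery with single-mode sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-mode sketch of an order-$d$ tensor is its product, in one mode, with a Gaussian matrix that has $s$ rows. We determine how many rows each tensor format requires. Here a format is any family closed under modal products, such as Tucker, CP, a tensor network, or bounded slice or partition rank. The answer is an integer $\kappa$ that we call the fiber rank of the format.

We give one algorithm, USMS, which is not told the format. In a single pass it forms $d$ single-mode sketches and an auxiliary sketch whose length does not depend on the mode sizes. If $s\ge\kappa$, it recovers any given member of the format exactly with high probability. If $s<\kappa$ and the modes are large, no algorithm with this budget does so, even adaptively. For fixed $d$ and $\varepsilon$, $s=O(\kappa)$ rows suffice to approximate an arbitrary tensor with mean squared error at most $(1+\varepsilon)d$ times the best squared error in the format, outside an event of small probability.

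The results assume exact arithmetic. The running time is polynomial for fixed $d$, and the output is a full array that need not belong to the format.

## 1. Introduction

The single-mode sketches of a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ are
$$
\mathcal Y_k=\mathcal A\times_k\Omega_k,\qquad \Omega_k\in\mathbb R^{s\times n_k},\qquad k=1,\dots,d,
$$
where the $\Omega_k$ are random. They need few random numbers, and each costs only $s$ tensor-times-vector contractions. Hashemi and Nakatsukasa [12] showed with their algorithm RTSMS that such sketches, combined with least squares on sampled fibers, lead to a fast Tucker decomposition.

A sketch $\mathcal Y_k$ has $sn^{d-1}$ entries when all modes have size $n$, far more than a low-rank Tucker decomposition has parameters. This suggests that the sketches determine a larger class of tensors. Consider
$$
\mathcal A=\sum_{i=2}^n\big(e_1\otimes e_i\otimes e_i+e_i\otimes e_1\otimes e_i+e_i\otimes e_i\otimes e_1\big). \tag{1.1}
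$$
Each unfolding has squared singular values $n-1,2,\dots,2$. A Tucker approximation of rank $R\ll n$ therefore loses at least about two thirds of $\|\mathcal A\|_F^2$. Yet $\mathcal A$ is a sum of three products of a vector and a matrix. Samples of any function $u(x)f(y,z)+v(y)g(x,z)+w(z)h(x,y)$ have the same structure. The usual randomized range finders look for one low-dimensional subspace per unfolding, and here no such subspace exists.

This paper characterizes the formats that single-mode sketches recover. To each format $\mathfrak F$ (a family closed under modal products) we attach its *fiber rank* $\kappa(\mathfrak F)$, which is finite unless $\mathfrak F$ contains all tensors. We then introduce USMS (Universal recovery via Single-Mode Sketching). Its input consists of $\mathcal Y_1,\dots,\mathcal Y_d$ and $m$ further linear measurements, with $m$ independent of the $n_k$. For a prescribed failure probability $\delta$ and accuracy $0<\varepsilon\le1$, we prove three statements.

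1. If $s\ge\kappa(\mathfrak F)$ and $\mathcal A\in\mathfrak F$, then USMS returns $\mathcal A$ with probability at least $1-\delta$.
2. If $s<\kappa(\mathfrak F)$, then exact recovery of the $n\times\cdots\times n$ members of $\mathfrak F$ is impossible from $s$ contractions per mode and fewer than $n-s$ further measurements. This holds even for adaptive algorithms.
3. If $s\ge Cd\varepsilon^{-1}(\kappa(\mathfrak F)+d+\log\varepsilon^{-1})$, where $C$ is an absolute constant, then for every tensor $\mathcal A$,
$$
\mathbb E\big[\mathbf 1_G\|\mathcal A-\hat{\mathcal A}\|_F^2\big]\le(1+\varepsilon)\,d\,\inf_{\mathcal S\in\mathfrak F}\|\mathcal A-\mathcal S\|_F^2 .
$$
Here $G$ is an event of probability at least $1-\delta$.

The factor $d$ is the one that the deterministic HOSVD [6] guarantees for the Tucker format with full access to $\mathcal A$. USMS attains it, up to $1+\varepsilon$, in one pass and against all formats of a given fiber rank at once. No incoherence, genericity or conditioning assumption is made.

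The main idea is to let the approximating subspace depend on the fiber. The sketches supply a small subspace for each fiber of $\mathcal A$, and a leave-one-out argument shows that a random fiber lies close to its subspace. In any one mode these conditions leave many degrees of freedom. We show that in all $d$ modes together they confine the tensor, up to a controlled error, to a linear space whose dimension does not depend on the $n_k$. One least-squares problem then locates $\mathcal A$ in that space.

The contribution is theoretical. The constants are large, and $m$ is of order $s^{O(d^2)}$ for fixed $d,\varepsilon,\delta$. For $d\ge3$, an exponent of this order is unavoidable for an algorithm that serves all formats with $O(\kappa)$ rows.

Section 2 introduces the fiber rank, and Section 3 discusses earlier work. Section 4 presents USMS, its analysis and the lower bounds. Section 5 computes the fiber rank of common formats.

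## 2. Preliminaries

**Notation.** Throughout, $d\ge2$, $p=d-1$ and $[q]=\{1,\dots,q\}$. The mode-$k$ unfolding of $\mathcal A$ is $A_{(k)}$, and $\mathcal A\times_kM$ is the tensor with unfolding $MA_{(k)}$. Gaussian vectors and matrices have independent $N(0,1)$ entries. Sans-serif letters denote linear operators on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$. In a tensor product, each factor acts in the mode given by its index.

### 2.1. Tensor formats

A *format* is a nonempty family $\mathfrak F$ of order-$d$ tensors, of arbitrary sizes, such that $\mathcal S\in\mathfrak F$ implies $\mathcal S\times_kM\in\mathfrak F$ for every $k$ and every matrix $M$ of compatible size. Bounding the Tucker ranks, the CP rank, or the bond dimensions of a fixed tensor network defines a format. Sums and unions of formats are formats.

A tensor has *partition rank* at most $R$ [18] if it is a sum of $R$ outer products $\mathcal U_i\otimes\mathcal W_i$. Each term splits the modes into two nonempty groups, and the split may change from term to term. If one group is always a single mode, one obtains the *slice rank* [21]. Bounding either rank defines a format.

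### 2.2. Fiber rank

Fix a mode $k$ and matrices $M=(M_j)_{j\ne k}$ with $M_j\in\mathbb R^{q\times n_j}$. The mode-$k$ fibers of $\mathcal S\times_{j\ne k}M_j$ are the columns of
$$
F_k(\mathcal S;M)=S_{(k)}\Big(\bigotimes_{j\ne k}M_j\Big)^T\in\mathbb R^{n_k\times q^p}.
$$
We index these columns by $[q]^p$.

**Definition 2.1.** Let $\kappa_k(\mathcal S)$ be the largest $q\ge0$ for which some $M$ with $q$ rows makes the columns of $F_k(\mathcal S;M)$ linearly independent. The *fiber rank* of a tensor is $\kappa(\mathcal S)=\max_k\kappa_k(\mathcal S)$. That of a format is $\kappa(\mathfrak F)=\sup_{\mathcal S\in\mathfrak F}\kappa(\mathcal S)$.

For matrices, $\kappa$ is the usual rank. Deleting rows of the $M_j$ deletes columns of $F_k$, so independence is attainable for every $q\le\kappa_k(\mathcal S)$.

### 2.3. Leave-one-out distances

For a matrix $F$ with columns indexed by $[q]^p$, let $\Delta(F)$ be the distance from the last column, which has index $(q,\dots,q)$, to the span of the others:
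$$
\Delta(F)=\min\{\|F\theta\|_2:\ \theta^Te_q^{\otimes p}=1\}.
$$
Let the $M_j$ be independent and Gaussian. Let $z=z_1\otimes\cdots\otimes z_p$, where the $z_i$ are uniform on the unit sphere of $\mathbb R^q$ and independent of each other and of $M$. Then, for any tensor $\mathcal X$,
$$
\Delta(F_k(\mathcal X;M))\quad\text{has the same law as}\quad\min\{\|F_k(\mathcal X;M)\theta\|_2:\ \theta^Tz=1\}. \tag{2.1}
$$
To see this, replace each $M_j$ by $O_jM_j$, with independent Haar orthogonal $O_j$. This preserves the law of $M$ and multiplies $F_k$ on the right by $O^T$, where $O=\bigotimes_jO_j$. Now take $z=O^Te_q^{\otimes p}$.

**Lemma 2.2.** *Suppose $\kappa_k(\mathcal S)\le r<q$, and let the $M_j$ have $q$ rows.*

(i) *If the $M_j$ are independent and Gaussian, then $\Delta(F_k(\mathcal S;M))=0$ almost surely.*

(ii) *For every $M$, the null space of $F_k(\mathcal S;M)$ has dimension at least $(q-r)^p$.*

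*Proof.* (i) Since $q>\kappa_k(\mathcal S)$, the matrix has a null vector $\theta\ne0$. For fixed $M$, the nonzero multilinear form $\theta^Tz$ vanishes with probability zero. The claim follows from (2.1).

(ii) First let $M$ be Gaussian. For $\beta\in\{r+1,\dots,q\}^p$, apply (i) to the rows $1,\dots,r,\beta_j$ of each $M_j$. Almost surely, column $\beta$ is a combination of columns that have at least one index in $[r]$. The rank is therefore at most $q^p-(q-r)^p$ for almost all $M$. This is a closed condition, so it holds for all $M$. $\square$

### 2.4. Probabilistic tools

**Lemma 2.3.** *Let $g=g_1\otimes\cdots\otimes g_p$ with independent Gaussian $g_i\in\mathbb R^q$, and let $B\ne0$ have $q^p$ columns. Then*
$$
\mathbb E\|Bg\|_2^4\le3^p\|B\|_F^4,\qquad \mathbb E\|Bg\|_2^{-1/2}\le2^p\|B\|_F^{-1/2}.
$$

*Proof.* Let $a\in\{4,-1/2\}$ and $c_a=\mathbb E|\xi|^a$ with $\xi\sim N(0,1)$. Then $c_4=3$ and $c_{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$.

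For $p=1$, the SVD shows that $\|Bg\|_2^2/\|B\|_F^2$ is a convex combination of squared standard normal variables. The map $u\mapsto u^{a/2}$ is convex, so $\mathbb E\|Bg\|_2^a\le c_a\|B\|_F^a$. For general $p$, view $B$ as a tensor and contract it with $g_1,\dots,g_p$ in turn. By the case $p=1$, each contraction multiplies the expected $a$th power of the Frobenius norm by at most $c_a$. $\square$

We also use three published results.

**(F1)** *Concentration on products of spheres* [14, Ch. 5]. Let $q\ge3$, and let $f$ be $\Lambda$-Lipschitz, in the Euclidean metric, on a product of unit spheres of $\mathbb R^q$. Under the uniform measure,
$$
\mathbb P(f\ge\mathbb Ef+u)\le e^{-(q-2)u^2/(2\Lambda^2)}\qquad(u\ge0).
$$

**(F2)** *Matrix Hoeffding inequality* [23, Thm. 1.3]. Let $X_1,\dots,X_T$ be independent symmetric $\nu\times\nu$ matrices with $\mathbb EX_t=0$ and $\|X_t\|_2\le b$. Then
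$$
\mathbb P\Big(\lambda_{\max}\Big(\tfrac1T\textstyle\sum_tX_t\Big)\ge u\Big)\le\nu\, e^{-Tu^2/(8b^2)}\qquad(u\ge0).
$$

**(F3)** *TensorSketch* [1, 19]. A TensorSketch $\Psi$ with $m$ rows, acting on vectorized order-$d$ tensors, satisfies
$$
\mathbb P\big(\|X^T\Psi^T\Psi Y-X^TY\|_F>\tau\|X\|_F\|Y\|_F\big)\le\frac{2+3^d}{m\tau^2}
$$
for fixed matrices $X,Y$ and $\tau>0$. It is specified by a hash function and a sign function in each mode, and applying it takes $O(d)$ operations per nonzero entry.

## 3. Existing algorithms and related results

### 3.1. Formats with low-rank unfoldings

The randomized SVD [10] captures the range of a matrix with a sketch. A one-pass variant takes a row sketch and a column sketch, and fits a small core using a third sketch [24]. For $d=2$, USMS reduces to a scheme of this type.

One-pass methods are known for the Tucker format [4, 5, 11, 16, 20], for tensor trains [13] and for tree networks [26]. Kronecker-structured range finders are analyzed in [11, 17]. Mahankali, Woodruff and Zhang [15] obtain relative-error approximations for general networks by passing to a tree network of larger rank.

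These methods, like RTSMS, rely on prescribed unfoldings being close to low rank. They do not compress (1.1).

### 3.2. Sums of low-rank unfoldings

Tomioka and Suzuki [22] study sums of tensors that each have low rank in one mode, using a convex penalty.

The results closest to ours are algebraic. Bik, Draisma and Eggermont [2] showed that a format satisfying a nontrivial polynomial equation has bounded partition rank. Their argument, developed quantitatively by Bik, Draisma, Lampert and Ziegler [3], writes a member of the format as a combination of outer products of its own contractions. For partition rank $R$, it uses $O(R)$ contraction vectors per mode. Thus the principle that contractions determine an exactly structured tensor comes from their work.

Their coefficients depend on an equation of the format, and no bound is given for tensors that are only close to the format. We know of no earlier error bound for recovering such tensors from single-mode sketches, and of no earlier determination of the exact number of rows.

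## 4. USMS

We first explain the idea for $d=3$. Write $\mathcal A(\cdot,y,z)$ for the contraction of $\mathcal A$ with vectors $y,z$ in modes 2 and 3. Let $\omega_a$ and $\omega_b'$ be the rows of $\Omega_2$ and $\Omega_3$. For any $y$ and $z$, the sketches reveal
$$
\mathcal A(\cdot,\omega_a,\omega_b'),\qquad \mathcal A(\cdot,\omega_a,z),\qquad \mathcal A(\cdot,y,\omega_b'),\qquad a,b\in[s].
$$
A Kronecker range finder keeps only the first group. USMS uses the span of all three groups as its prediction of where the unknown fiber $\mathcal A(\cdot,y,z)$ lies.

For general $d$, put $q=s+1$. Given a mode $k$ and nonzero vectors $x=(x_j)_{j\ne k}$, append $x_j^T$ to $\Omega_j$ as a last row, and call the result $M_j$. Define
$$
\Pi_k(x)=\text{the orthogonal projector onto the span of all columns of }F_k(\mathcal A;M)\text{ except the last}.
$$
Each of these columns involves a row of some $\Omega_j$, so it can be computed from $\mathcal Y_j$. The projector has rank less than $q^p$, and it is unchanged when the $x_j$ are rescaled.

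Let $O=(O_1,\dots,O_d)$ be orthogonal matrices of orders $n_1,\dots,n_d$. Set
$$
\mathsf P_k(O)=\sum_x\Pi_k(x)\otimes\bigotimes_{j\ne k}x_jx_j^T, \tag{4.1}
$$
where each $x_j$ runs over the columns of $O_j$. This is an orthogonal projector. It changes basis in the modes $j\ne k$, projects each mode-$k$ fiber onto its own subspace, and changes back. USMS looks for $\mathcal A$ among the tensors that these projectors leave nearly unchanged.

The parameters are
$$
\gamma=\frac{\varepsilon}{10},\quad D=\Big\lceil\frac{4(3q)^{d(d-1)}}{\gamma^2}\Big\rceil,\quad m=\Big\lceil\frac{16(2+3^d)D^2}{\delta}\Big\rceil,\quad T=\Big\lceil\frac{8d^2}{\gamma^2}\log\frac{2n_1\cdots n_d}{\delta}\Big\rceil .
$$

---

**Algorithm 4.1. USMS**

Inputs are $\mathcal A$, the sketch size $s\ge1$, and $\varepsilon\in(0,1]$, $\delta\in(0,1)$. Output is $\hat{\mathcal A}\approx\mathcal A$. All random draws are independent.

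1. Draw Gaussian $\Omega_k\in\mathbb R^{s\times n_k}$ for $k\in[d]$, and a TensorSketch $\Psi$ with $m$ rows.
2. In one pass, compute $\mathcal Y_k=\mathcal A\times_k\Omega_k$ for $k\in[d]$, and $b=\Psi\,\mathrm{vec}(\mathcal A)$.
3. Draw $T$ tuples $O^{(1)},\dots,O^{(T)}$ of Haar orthogonal matrices. From the $\mathcal Y_k$, form
$$\bar{\mathsf L}=\frac1T\sum_{t=1}^T\sum_{k=1}^d\big(\mathsf I-\mathsf P_k(O^{(t)})\big).$$
4. Let $\mathbb V$ be the span of the eigenvectors of $\bar{\mathsf L}$ with eigenvalue at most $1-2\gamma$.
5. Return a minimizer $\hat{\mathcal A}$ of $\|\Psi\,\mathrm{vec}(\mathcal X)-b\|_2$ over $\mathcal X\in\mathbb V$.

---

Only Step 2 reads $\mathcal A$. That step is linear, so the tensor may arrive as a stream of additive updates.

### 4.1. Analysis of USMS

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every tensor $\mathcal A$ there is an event $G$, of probability at least $1-\delta$, such that the output of Algorithm 4.1 satisfies:*

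(a) *If $\kappa(\mathcal A)\le s$, then $\hat{\mathcal A}=\mathcal A$ almost surely on $G$.*

(b) *For every integer $r\ge0$ with $s\ge Cd\varepsilon^{-1}(r+d+\log\varepsilon^{-1})$,*
$$
\mathbb E\big[\mathbf 1_G\|\mathcal A-\hat{\mathcal A}\|_F^2\big]\le(1+\varepsilon)\sum_{k=1}^d\ \inf_{\kappa_k(\mathcal S)\le r}\|\mathcal A-\mathcal S\|_F^2 .
$$
*In particular, the left side is at most $(1+\varepsilon)d\inf_{\mathcal S\in\mathfrak F}\|\mathcal A-\mathcal S\|_F^2$ for every format with $\kappa(\mathfrak F)\le r$.*

All infima are over tensors of the same size as $\mathcal A$.

For the proof, condition on the $\Omega_j$ and define
$$
\mathsf P_k=\mathbb E_x\Big[\Pi_k(x)\otimes\bigotimes_{j\ne k}x_jx_j^T\Big],\qquad \mathsf L=\sum_{k=1}^d(\mathsf I-\mathsf P_k), \tag{4.2}
$$
where the $x_j$ are independent Gaussian vectors. The direction of $x_j$ is uniform and independent of its length, and $\mathbb E\|x_j\|_2^2=n_j$. Since $\Pi_k(x)$ depends only on the directions, $\mathsf P_k$ is the mean of (4.1) over Haar $O$. Hence $0\preceq\mathsf P_k\preceq\mathsf I$, and $\mathsf L$ is the conditional mean of $\bar{\mathsf L}$.

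Because $\mathbb E\,x_jx_j^T=I$, we have
$$
\langle\mathcal A,(\mathsf I-\mathsf P_k)\mathcal A\rangle=\mathbb E_x\Big\|(I-\Pi_k(x))A_{(k)}\bigotimes_{j\ne k}x_j\Big\|_2^2 .
$$
The vector $A_{(k)}\bigotimes_{j\ne k}x_j$ is the last column of $F_k(\mathcal A;M)$. Averaging also over the $\Omega_j$ gives
$$
\mathbb E\langle\mathcal A,\bar{\mathsf L}\mathcal A\rangle=\sum_{k=1}^d\mathbb E\,\Delta(F_k(\mathcal A;M))^2, \tag{4.3}
$$
where the $M_j$ are Gaussian with $q$ rows. We bound the right side first, and then the dimension of $\mathbb V$.

#### 4.1.1. A random fiber is close to its subspace

Leave-one-out distances are used for error estimation in the randomized SVD [8], and the distance from a random rank-one tensor to a subspace is studied in [25]. We need a bound in expectation that does not involve $\|\mathcal S\|_F$. This requires a negative moment, which we obtain from disjoint blocks of the sketch.

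**Lemma 4.2.** *Let $0<\gamma\le1/10$, $\kappa_k(\mathcal S)\le r$ and $s\ge500\,d\gamma^{-1}(r+d+\log\gamma^{-1})$. For independent Gaussian $M_j$ with $q=s+1$ rows,*
$$
\mathbb E\,\Delta(F_k(\mathcal A;M))^2\le(1+4\gamma)\|\mathcal A-\mathcal S\|_F^2 .
$$

*Proof.* Put $N=q^p$ and $\mathcal E=\mathcal A-\mathcal S$. The assumption on $s$ implies
$$
\frac{pr}{q}\le\frac\gamma4,\qquad q\ge64(r+1),\qquad (q-2)\gamma\ge32p\,(15p+\log\gamma^{-1}). \tag{4.4}
$$

We use (2.1) and keep $M$ fixed until the last step. Let $Q$ be the orthogonal projector onto the null space of $F_k(\mathcal S;M)$. Almost surely $Qz\ne0$. The vector $\theta=Qz/\|Qz\|_2^2$ satisfies $\theta^Tz=1$, and
$$
\|F_k(\mathcal A;M)\theta\|_2^2=\frac{\xi}{\|Qz\|_2^4},\qquad \xi:=\|F_k(\mathcal E;M)Qz\|_2^2 .
$$
Write $z=g/\|g\|_2$, with $g$ as in Lemma 2.3. Then $\|g\|_2$ is independent of $z$, and $\mathbb E\|g\|_2^2=N$.

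*The numerator.* Since $\mathbb E\,zz^T=I/N$, we have $\mathbb E_z\xi=\|F_k(\mathcal E;M)Q\|_F^2/N$. Together with Lemma 2.3 and $\mathbb E\|g\|_2^4\ge N^2$, this gives
$$
\mathbb E_z\xi\le\frac{\|F_k(\mathcal E;M)\|_F^2}{N},\qquad \mathbb E_z\xi^2\le3^p(\mathbb E_z\xi)^2. \tag{4.5}
$$

*The denominator is usually close to one.* Let $f=\|(I-Q)z\|_2$. By Lemma 2.2(ii) and (4.4),
$$
\mathbb E_zf^2\le1-(1-r/q)^p\le\gamma/4 .
$$
The function $f$ is 1-Lipschitz in each $z_i$, and hence $\sqrt p$-Lipschitz jointly. By (F1) with $u=\sqrt\gamma/2$, the event $\mathcal B=\{f^2>\gamma\}$ satisfies
$$
\mathbb P_z(\mathcal B)\le e^{-(q-2)\gamma/(8p)}. \tag{4.6}
$$

*A negative moment of the denominator.* Choose disjoint sets $J_1,\dots,J_{32}\subset[q]$, each of size $\lfloor q/32\rfloor$. Let $Q_i$ project onto the null vectors of $F_k(\mathcal S;M)$ that are supported on $J_i^p$. Lemma 2.2(ii), applied to the rows in $J_i$, gives
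$$
\|Q_i\|_F^2=\operatorname{rank}Q_i\ge(\lfloor q/32\rfloor-r)^p\ge(q/64)^p .
$$
The vector $Q_ig$ depends only on the coordinates of $g_1,\dots,g_p$ that lie in $J_i$. These 32 vectors are therefore independent. Also $\|Qg\|_2\ge\|Q_ig\|_2$ for each $i$. Lemma 2.3 now yields
$$
\mathbb E_g\|Qg\|_2^{-16}\le\prod_{i=1}^{32}\mathbb E_g\|Q_ig\|_2^{-1/2}\le\big(2^p(64/q)^{p/4}\big)^{32}=2^{80p}N^{-8}.
$$
Jensen's inequality gives $\mathbb E\|g\|_2^{-16}\ge N^{-8}$, so
$$
\mathbb E_z\|Qz\|_2^{-16}\le2^{80p}. \tag{4.7}
$$

*Conclusion.* Outside $\mathcal B$ we have $\|Qz\|_2^{-4}\le(1-\gamma)^{-2}\le1+3\gamma$. On $\mathcal B$ we use Hölder's inequality with exponents $2,4,4$. By (4.4)–(4.7) and $3^{1/2}2^{20}<e^{15}$,
$$
\mathbb E_z\Big[\frac{\xi\,\mathbf 1_{\mathcal B}}{\|Qz\|_2^4}\Big]\le3^{p/2}\,2^{20p}\,e^{-(q-2)\gamma/(32p)}\,\mathbb E_z\xi\le\gamma\,\mathbb E_z\xi .
$$
Thus $\mathbb E_z[\xi/\|Qz\|_2^4]\le(1+4\gamma)\|F_k(\mathcal E;M)\|_F^2/N$. Finally, average over $M$ and use $\mathbb E\|F_k(\mathcal E;M)\|_F^2=N\|\mathcal E\|_F^2$. $\square$

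#### 4.1.2. The search space is small

The trace of a single $\mathsf P_k$ can be of order $s^{d-1}n^{d-1}$. The next lemma shows that the product over all modes is bounded in Frobenius norm independently of the mode sizes. Its proof uses nothing about the projectors $\Pi_k(x)$ except their rank. In particular, it does not matter how sensitive they are to $x$.

**Lemma 4.3.** *For every $\mathcal A$ and every choice of the $\Omega_j$, the operators (4.2) satisfy*
$$
\|\mathsf P_1\mathsf P_2\cdots\mathsf P_d\|_F^2\le(3q)^{d(d-1)} .
$$

*Proof.* Write $x_jx_j^T=I+H_j$, and put $H_J=\bigotimes_{j\in J}H_j$, with $H_\emptyset=1$. Expanding (4.2) gives
$$
\mathsf P_k=\sum_{J\subseteq[d]\setminus\{k\}}K_{k,J}\otimes I,\qquad K_{k,J}=\mathbb E_x[\Pi_k(x)\otimes H_J]. \tag{4.8}
$$
Here $K_{k,J}$ acts in the modes $\{k\}\cup J$, and the identity acts in the remaining modes.

We first bound the $K_{k,J}$. The matrix $H_j$ has mean zero, and
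$$
\mathbb E[(H_j)_{ab}(H_j)_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'} .
$$
The covariance of $\mathrm{vec}(H_j)$ is therefore at most $2I$. By independence, the second moment matrix of $\mathrm{vec}(H_J)$ is at most $2^{|J|}I$, and $\mathbb E[\mathrm{vec}(H_J)\mathrm{vec}(H_{J'})^T]=0$ for $J\ne J'$.

Let $h$ stack the vectors $2^{-|J|/2}\mathrm{vec}(H_J)$ over all $J$. Then $\mathbb E\,hh^T\preceq I$, so $\|\mathbb E[\phi h]\|_2^2\le\mathbb E\phi^2$ for every square-integrable scalar function $\phi(x)$. Apply this to each entry of $\Pi_k(x)$ and sum:
$$
\sum_J2^{-|J|}\|K_{k,J}\|_F^2\le\mathbb E_x\|\Pi_k(x)\|_F^2\le q^p .
$$
Since $\sum_J2^{|J|}=3^p$, the Cauchy–Schwarz inequality gives
$$
\sum_J\|K_{k,J}\|_F\le(3q)^{p/2}. \tag{4.9}
$$

Next let $K$ and $K'$ act in sets of modes $\Sigma$ and $\Sigma'$. Then $(K\otimes I)(K'\otimes I)=K''\otimes I$, where $K''$ acts in $\Sigma\cup\Sigma'$ and has entries
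$$
K''_{(a,b,c),(a',b',c')}=\sum_eK_{(a,b),(a',e)}\,K'_{(e,c),(b',c')} .
$$
The indices $a,a'$ belong to $\Sigma\setminus\Sigma'$, the indices $b,b',e$ to $\Sigma\cap\Sigma'$, and $c,c'$ to $\Sigma'\setminus\Sigma$. Cauchy–Schwarz in $e$ shows that $\|K''\|_F\le\|K\|_F\|K'\|_F$.

Now expand $\mathsf P_1\cdots\mathsf P_d$ using (4.8). In each term the $k$th factor acts in a set that contains mode $k$. These sets cover $[d]$, so no identity factor remains, and the term has Frobenius norm at most $\prod_k\|K_{k,J_k}\|_F$. Summing over $J_1,\dots,J_d$ and using (4.9) gives $\|\mathsf P_1\cdots\mathsf P_d\|_F\le(3q)^{pd/2}$. $\square$

The first step of the next proof is a version of the projection inequality behind the HOSVD error bound [6, 9].

**Lemma 4.4.** *If $\langle\mathcal X,\mathsf L\mathcal X\rangle\le(1-\gamma)\|\mathcal X\|_F^2$ for all $\mathcal X$ in a subspace $\mathbb W$, then $\dim\mathbb W\le D$.*

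*Proof.* For $\lambda\in[0,1]$, convexity gives $(x-\lambda y)^2\le(1-\lambda)x^2+\lambda(x-y)^2$. Applying this in an eigenbasis of an operator $0\preceq\mathsf P\preceq\mathsf I$, we obtain
$$
\|\mathcal X-\mathsf P\mathcal Z\|_F^2\le\langle\mathcal X,(\mathsf I-\mathsf P)\mathcal X\rangle+\|\mathcal X-\mathcal Z\|_F^2 .
$$
Using this $d$ times gives $\|\mathcal X-\mathsf P_1\cdots\mathsf P_d\mathcal X\|_F^2\le\langle\mathcal X,\mathsf L\mathcal X\rangle$. Every unit tensor $\mathcal X\in\mathbb W$ therefore satisfies
$$
\|\mathsf P_1\cdots\mathsf P_d\mathcal X\|_F\ge1-\sqrt{1-\gamma}\ge\gamma/2 .
$$
Square, sum over an orthonormal basis of $\mathbb W$, and apply Lemma 4.3. This gives $(\gamma^2/4)\dim\mathbb W\le(3q)^{d(d-1)}$. $\square$

#### 4.1.3. Proof of Theorem 4.1

Given the $\Omega_j$, the operator $\bar{\mathsf L}$ is an average of $T$ independent operators. Each lies between $0$ and $d\,\mathsf I$ and has mean $\mathsf L$. By (F2) and the choice of $T$, the event
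$$
G_1=\{\mathsf L\preceq\bar{\mathsf L}+\gamma\mathsf I\}
$$
has probability at least $1-\delta/2$. On $G_1$, Lemma 4.4 applies to $\mathbb V$, so $\dim\mathbb V\le D$.

Let the columns of $U$ be an orthonormal basis of $\mathbb V$, and write $\mathrm{vec}(\mathcal A)=Uc+\rho$ with $U^T\rho=0$. Since $\bar{\mathsf L}\succeq0$, the definition of $\mathbb V$ gives
$$
\|\rho\|_2^2\le\frac{\langle\mathcal A,\bar{\mathsf L}\mathcal A\rangle}{1-2\gamma}. \tag{4.10}
$$

The sketch $\Psi$ is independent of $U$, $\rho$ and $G_1$. Apply (F3) twice with $\tau=1/(2D)$. Conditionally on $G_1$, with probability at least $1-\delta/2$,
$$
\|U^T\Psi^T\Psi U-I\|_F\le\frac12,\qquad \|U^T\Psi^T\Psi\rho\|_2\le\frac{\|\rho\|_2}{2\sqrt D}.
$$
Let $G$ be the event that $G_1$ and both inequalities hold. Then $\mathbb P(G)\ge1-\delta$.

On $G$, the least-squares solution in Step 5 has coefficient vector
$$
c+(U^T\Psi^T\Psi U)^{-1}U^T\Psi^T\Psi\rho .
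$$
This differs from $c$ by at most $\|\rho\|_2/\sqrt D$ in norm. Since $D\ge1/\gamma$, orthogonality and (4.10) give
$$
\mathbf 1_G\|\mathcal A-\hat{\mathcal A}\|_F^2\le\frac{1+\gamma}{1-2\gamma}\,\langle\mathcal A,\bar{\mathsf L}\mathcal A\rangle .
$$

Take expectations and use (4.3). If $\kappa(\mathcal A)\le s$, every term of (4.3) vanishes by Lemma 2.2(i), which proves (a).

For (b), choose $C$ large enough that the hypothesis of Lemma 4.2 holds with $\gamma=\varepsilon/10$. Apply that lemma to each term of (4.3), and note that
$$
\frac{(1+\gamma)(1+4\gamma)}{1-2\gamma}\le1+10\gamma=1+\varepsilon\qquad\text{for }0<\gamma\le\tfrac1{10}.\qquad\square
$$

### 4.2. Optimality of the sketch sizes

Consider any algorithm for $n\times\cdots\times n$ tensors that observes at most $s$ contractions $\mathcal A\times_k\omega^T$ in each mode, and at most $m$ further scalar linear measurements. It may be adaptive and randomized, may know the format, and has unlimited computing time.

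**Theorem 4.5.**

(a) *If $s<r\le\min\{\kappa(\mathfrak F),n\}$ and $m<(n-s)(r-s)^{d-1}$, then some $\mathcal A\in\mathfrak F$ is recovered exactly with probability zero.*

(b) *If $s<r^{d-1}\le n$ and $m<(r^{d-1}-s)^d$, then some $\mathcal A$ with $\kappa(\mathcal A)\le r$ is recovered exactly with probability zero.*

*In either case, no finite quasi-optimality factor is possible for the class in question.*

*Proof.* Let $\mathbb Z=Z_1\otimes\cdots\otimes Z_d$, where $Z_j\subseteq\mathbb R^n$, $\dim Z_j>s$ and $m<\prod_j(\dim Z_j-s)$. Fix the algorithm's internal randomness, and draw $\mathcal A$ from the standard Gaussian distribution on $\mathbb Z$.

Each query is linear and is chosen from the earlier answers. By induction on the queries, the conditional law of $\mathcal A$ is a nondegenerate Gaussian on the affine subspace of $\mathbb Z$ that is consistent with the answers.

Let $Z_j'$ consist of the vectors in $Z_j$ orthogonal to all contraction vectors used in mode $j$. All observed contractions vanish on $\bigotimes_jZ_j'$, and this space has dimension greater than $m$. The consistent affine subspace therefore has positive dimension, so the output equals $\mathcal A$ with probability zero. By Fubini's theorem, almost every $\mathcal A\in\mathbb Z$ is recovered with probability zero.

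For (a), choose $\mathcal S\in\mathfrak F$, a mode $k$, and matrices $M_j$ with $r$ rows such that $F=F_k(\mathcal S;M)$ has independent columns. Any $X\in\mathbb R^{n\times r^p}$ equals $(XF^\dagger)F$, so it is the mode-$k$ unfolding of a member of $\mathfrak F$. Padding with zeros is a modal product. Hence $\mathfrak F$ contains the space $\mathbb Z$ with $Z_k=\mathbb R^n$ and $Z_j=\mathbb R^r$ for $j\ne k$.

For (b), take $Z_j=\mathbb R^{r^{d-1}}$ for all $j$. Each $F_k$ then has rank at most $r^{d-1}$, so all members of $\mathbb Z$ have fiber rank at most $r$. $\square$

The proof of (a) also shows that a format with $\kappa(\mathfrak F)=\infty$ contains every tensor.

Taking $r=s+1$ in (a) and comparing with Theorem 4.1(a), we obtain the following characterization. *When the auxiliary sketch has length independent of the mode sizes, the number of contractions per mode needed for exact recovery in $\mathfrak F$ is exactly $\kappa(\mathfrak F)$.*

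Part (b) concerns the auxiliary sketch. For fixed $d\ge3$, an algorithm that handles all tensors of fiber rank at most $r$ with $s=O(r)$ needs $m=\Omega(r^{d(d-1)})$ as $r\to\infty$, provided $n\ge r^{d-1}$. For fixed $\varepsilon$, USMS attains this order if $\Psi$ is replaced by a Gaussian matrix with $m=D+1+\lceil D/\gamma\rceil$ rows. On $G_1$, the expected squared error of Step 5 is then at most $(1+D/(m-D-1))\|\rho\|_2^2$, by [10, Props. 10.1 and 10.2]. The proof of Theorem 4.1 goes through with $G=G_1$. We used TensorSketch because it is cheap to store and apply.

### 4.3. Returning a tensor in a given format

Suppose a procedure $\mathcal T$ with values in $\mathfrak F$ satisfies $\|\mathcal X-\mathcal T(\mathcal X)\|_F\le c\operatorname{dist}(\mathcal X,\mathfrak F)$ for all $\mathcal X$. The triangle inequality gives
$$
\|\mathcal A-\mathcal T(\hat{\mathcal A})\|_F\le(1+c)\|\mathcal A-\hat{\mathcal A}\|_F+c\operatorname{dist}(\mathcal A,\mathfrak F).
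$$
USMS therefore converts any quasi-optimal method that needs the full tensor into a quasi-optimal one-pass method. The format can be selected after the pass, provided its fiber rank meets the condition of Theorem 4.1(b).

### 4.4. Computational complexity

Let $d$ be fixed and let all modes have size $n\ge s$. The pass over $\mathcal A$ costs $O(sn^d+m)$ operations. It draws $dsn$ Gaussian numbers, and the sketches have $dsn^{d-1}+m$ entries.

Forming one projector (4.1) in factored form takes $n^{d-1}$ orthogonalizations of $n\times(q^p-1)$ matrices, at a total cost of $O(q^{2p}n^d)$. Applying it costs $O(n^{d+1}+q^pn^d)$. If a symmetric eigendecomposition is counted at cubic cost, Algorithm 4.1 is polynomial in $n$, $s$, $1/\varepsilon$ and $1/\delta$.

Subspace iteration avoids the dense eigendecomposition, at the price of an additive error. Given $\zeta\in(0,1)$, replace $\mathbb V$ by the range of
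$$
W=(\mathsf I-\bar{\mathsf L}/d)^\ell\,\Gamma,\qquad \ell=\Big\lceil\frac d\gamma\log\frac{n^{d/2}}{\zeta}\Big\rceil,
$$
where $\Gamma$ is Gaussian with $D+2$ columns. Use $D+2$ in place of $D$ when choosing $m$.

To bound the effect, work on $G_1$. Write $\mathsf I-\bar{\mathsf L}/d=U\Lambda_1U^T+U_\perp\Lambda_2U_\perp^T$, with $U$ spanning $\mathbb V$. Let $a_0$ be the component of $a=\mathrm{vec}(\mathcal A)$ along the eigenvalues of $\bar{\mathsf L}$ that are at most $1-3\gamma$. Then
$$
\|a-a_0\|_2^2\le\langle\mathcal A,\bar{\mathsf L}\mathcal A\rangle/(1-3\gamma).
$$
For $y=(U^T\Gamma)^\dagger\Lambda_1^{-\ell}U^Ta_0$ we have $Wy-a_0=U_\perp\Lambda_2^\ell U_\perp^T\Gamma y$. The matrices $U^T\Gamma$ and $U_\perp^T\Gamma$ are independent, and the inverse Wishart mean gives $\mathbb E\|y\|_2^2\le\|\Lambda_1^{-\ell}U^Ta_0\|_2^2$. Hence
$$
\mathbb E\|Wy-a_0\|_2^2\le n^d\Big(\frac{d-1+2\gamma}{d-1+3\gamma}\Big)^{2\ell}\|a\|_2^2\le\zeta^2\|\mathcal A\|_F^2 .
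$$

In Theorem 4.1, $\varepsilon$ therefore changes by a constant factor, and the root mean square error grows by at most $2\zeta\|\mathcal A\|_F$. The cost of recovery becomes $n^{d+1}$, as for the HOSVD, times a polynomial in $s$, $1/\varepsilon$, $1/\delta$ and $\log(n/\zeta)$.

## 5. Examples

Table 5.1 lists the fiber ranks of several formats. By Theorems 4.1 and 4.5, each is the exact threshold on $s$ for recovery with an auxiliary sketch of length independent of $n$.

**Table 5.1.** Fiber ranks of common formats.

| Format | $\kappa(\mathfrak F)$ |
|---|---|
| Tucker ranks at most $R$, or CP rank at most $R$ | $\lfloor R^{1/(d-1)}\rfloor$ |
| Tensor train or tensor ring, bond dimensions at most $R$ | at most $R^{2/(d-1)}$ |
| Slice rank at most $R$, or partition rank at most $R$ | $R$ |
| $d=4$, sums of $R$ outer products of two matrices, in any pairings of the modes | $\lfloor\sqrt R\rfloor$ |

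For the lower bounds, let $\mathcal I_r\in\mathbb R^{r^{d-1}\times r\times\cdots\times r}$ be the tensor whose first unfolding is the identity. It has $\kappa_1(\mathcal I_r)=r$.

**Example 1 (low-rank unfoldings).** The rank of $F_k(\mathcal S;M)$ is at most that of $S_{(k)}$, so $\kappa_k(\mathcal S)^{d-1}\le\operatorname{rank}S_{(k)}$. This rank is at most $R$ in the first row of the table and at most $R^2$ in the second. The tensor $\mathcal I_r$ has CP rank $r^{d-1}$, which gives equality in the first row. For these formats, specialized one-pass methods store much less than USMS. The optimality proved here concerns the number of contractions.

**Example 2 (slice and partition rank).** Consider a term $\mathcal U\otimes\mathcal W$ in which the factor not containing mode $k$ has $w$ modes. For matrices $M_j$ with $q$ rows, it contributes rank at most $q^{d-1-w}$ to $F_k$. Since $w\ge1$, a sum of $R$ terms can give independent columns only if $Rq^{d-2}\ge q^{d-1}$, that is, $q\le R$. Conversely, $\mathcal I_R$ has slice rank at most $R$, because its second mode has size $R$.

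In particular, three rows suffice to recover (1.1) for every $n$. For fixed $d,\varepsilon,\delta,R$ and large $n$, the sketches used in Theorem 4.1(b) have $O(Rn^{d-1})$ entries. This is the order of the number of parameters of these formats.

**Example 3 (crossing pairings).** Let $d=4$, and let $\mathcal S$ be a sum of $R$ terms of the forms $U_{ij}W_{kl}$, $U_{ik}W_{jl}$ and $U_{il}W_{jk}$. Every term has $w=2$, so independence requires $Rq\ge q^3$. Conversely, $\mathcal I_r$ has rank $r^2$ across the split $\{1,2\},\{3,4\}$. The fiber rank is therefore $\lfloor\sqrt R\rfloor$. USMS does not need to know how the terms are distributed among the three pairings.

We have not run numerical experiments or analyzed rounding errors. It also remains open whether the factor $d$ in Theorem 4.1(b) can be removed while keeping $s=O(\kappa)$.
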